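# PROMPT PRECISION LIMITS MEMORY: SHARP JOINT BOUNDS ON LANGUAGE MODEL ACCESSIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem bounds the number of outputs that a frozen language model can robustly generate by the smaller of two packing numbers. One counts prompts of length $m$ at resolution $\varepsilon$, and the other counts retained states at resolution $\rho$. We show that the two resources constrain each other much more strongly. At a fixed prompt length, for any standard architecture whose reachable states have dimension $r$, the optimal count has exact order $\max\{\varepsilon,\rho\}^{-r}$. For stable analytic recurrences started at rest, we remove the prompt length altogether: the count is at most $C\min\{\varepsilon^{-(r+s)},\rho^{-r}\}$ for every $m$, where $s$ is a vanishing order that we prove finite. Prompt robustness alone therefore caps what such a model can express, even if its memory is stored and read exactly. The bound is attained, and it fails if analyticity, stability, or the rest condition is dropped. It applies to the complete state of Gated Linear Attention (GLA) at every depth and for all weights. For one GLA block we determine the exact exponent.

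## 1 INTRODUCTION

A recurrent language model compresses its prompt into a fixed number of real coordinates. The number of coordinates does not by itself limit what is retained, since one real number can hold arbitrarily many bits. Capacity bounds therefore usually impose a resolution on the state, through rounding or noise. We ask whether that resolution is needed when the prompt itself can be specified only approximately.

The question has a precise form in terms of accessibility (Meyer et al., 2026). Anonymous (2027) separate prompt processing from generation by a causal cut. They study the set $\mathcal A^{\varepsilon,\rho}_{m,n}$ of length-$n$ targets, over $K$ symbols, that some prompt generates robustly to both prompt and state perturbations. With $\mathcal P_m$ the admissible prompts and $\mathcal M_m$ the reachable states, their main result (Theorem 4.1 there) is

$$|\mathcal A^{\varepsilon,\rho}_{m,n}|\le\min\{\mathsf{Pack}_{>\varepsilon}(\mathcal P_m),\ \mathsf{Pack}_{>\rho}(\mathcal M_m),\ K^n\}.\tag{1}$$

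The first term grows at least exponentially with $m$, and the second diverges as $\rho\to0$. So (1) allows a long prompt and a precise memory to support arbitrarily many outputs.

Our guiding observation is that *uncertainty in the prompt occupies room in the memory*. A target robust to prompt perturbations owns the whole image of a prompt ball, and different targets own disjoint images. The difficulty is that these images can be very thin. The reachable states may also form a lower-dimensional set whose complexity could grow with $m$.

Theorem 4.2 handles thin images at a fixed length, and Theorem 4.3, our main result, handles all lengths together. The table compares (1) with the true optimum over readouts. It lists base-two logarithms up to additive constants, omits the term $K^n$, and uses $a=\log_2(1/\varepsilon)$ and $b=\log_2(1/\rho)$. Tokens have dimension $d$, $r_m=\dim\mathcal M_m$, and $r=\max_m r_m$.

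| Setting | Bound (1) | Optimum |
|---|---|---|
| Standard architecture, fixed $m$ | $\min\{dma,\ r_mb\}$ | $r_m\min\{a,b\}$ |
| Stable analytic recurrence, supremum over $m$ | $rb$ | between $r\min\{a,b\}$ and $\min\{(r+s)a,\ rb\}$ |
| One GLA block, supremum over $m$ | $d_kd_vb$ | $d_kd_v\min\{a,b\}+O(\log(2+\min\{a,b\}))$ |

The contributions are:

- We identify the optimal form of (1) and compute its order at every fixed prompt length.
- We prove a sharp ceiling for stable analytic memory that is independent of both prompt length and state precision. It extends to random perturbations and sampled decoding.
- We verify the hypotheses for complete GLA networks and find the exact exponent for a single block.

## 2 RELATED WORK

**Accessible outputs.** Kuratov et al. (2025) measure how much text an optimized continuous prompt can encode. Meyer et al. (2026) bound the accessible outputs of a transformer by packing its prompts. Their length-independent ceiling assumes that the model is constant on the cells of a finite Wasserstein net, and they leave state-space models to future work. Anonymous (2027), whose framework we use, add the memory term. Their length-independent ceilings (their Theorem 4.2 and Proposition 5.1) require $\rho>0$.

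**Precision in recurrent memory.** Lower bounds for copying and recall count the bits in the state (Arora et al., 2024; Jelassi et al., 2024; Zhou, 2026). Limits on analog computation inject noise into the state (Maass & Orponen, 1998). Our bounds remain finite when only the input is perturbed.

**Tame geometry and reachability.** We use the uniform volume bounds and the method of definable sections from Yomdin & Comte (2004). Selecting a point of nearly minimal Jacobian in each fiber adapts the talweg construction for scalar functions (D'Acunto & Kurdyka, 2006). Our extremal example is built on Kupka's (1965) counterexample to Sard's theorem in infinite dimensions; see Lerario et al. (2024) for a quantitative theory. Finite-time stabilization of reachability is known for polynomial systems (Sontag & Rouchaleau, 1976), and finite accessibility tests are known for analytic systems on compact sets (Sarafrazi et al., 2019). We need in addition a single set of finite $r$-dimensional volume that contains the states reachable at all times.

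## 3 FOOTPRINTS AND JOINT CAPACITY

**Setting.** Following Anonymous (2027), admissible prompts form a set $\mathcal P_m\subseteq\mathcal U_m\subseteq\mathbb R^{dm}$. An encoder $E_m:\mathcal U_m\to\mathcal D_M$ produces the complete retained state in a metric space $(\mathcal D_M,d_{\mathcal M})$, and $\mathcal M_m=E_m(\mathcal P_m)$. A readout $G$ maps each state to $n$ tokens. Targets lie in $\mathcal V_0^n$, where $|\mathcal V_0|=K$. We write $\mathsf{Pack}_{>\delta}(X)$ for the supremum of the sizes of finite subsets of $X$ with all pairwise distances above $\delta$.

**Definition 3.1 (Footprint and joint capacity).** For $p\in\mathcal P_m$ with $\overline B(p,\varepsilon/2)\subseteq\mathcal U_m$, the *footprint* of $p$ is

$$W(p)=E_m\big(\overline B(p,\varepsilon/2)\big)\ \cup\ \{M:d_{\mathcal M}(M,E_m(p))\le\rho\}.$$

The *joint capacity* $J_m(\varepsilon,\rho)$ is the supremum of the sizes of finite families of pairwise disjoint footprints.

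In this notation, a target $y$ belongs to $\mathcal A^{\varepsilon,\rho}_{m,n}$ exactly when $G\equiv y$ on some footprint. We allow $\rho=0$, which describes a memory that is never perturbed.

**Euclidean conventions.** From Section 4.2 on, $\mathcal U_m=\mathbb R^{dm}$ and $\mathcal D_M=\mathbb R^{d_M}$ carry Euclidean distances. We take $\mathcal P_m=P^m$, where $P\subset\mathbb R^d$ is a compact ball or box with nonempty interior. Upper bounds then also hold for subsets of $P^m$, such as embeddings of ordinary text. Throughout, $0<\varepsilon\le1$, $0\le\rho\le1$, and

$$\omega=\max\{\varepsilon,\rho\}.$$

**Tame encoders.** A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This class is closed under composition and contains arithmetic, comparisons, roots, exponentials, and logarithms. At a fixed prompt length, networks built from linear maps, softmax, normalization, ReLU, sigmoid, and SiLU are therefore tame jointly in their weights and inputs. Appendix A.1 lists the properties we use.

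## 4 SHARP JOINT CONSTRAINTS ON PROMPT AND MEMORY

### 4.1 The optimal form of the joint bound

We first isolate the quantity to be estimated. No regularity is needed for this step.

**Proposition 4.1 (Optimal joint bound).** *For every encoder,*

$$\max_G|\mathcal A^{\varepsilon,\rho}_{m,n}|=\min\{J_m(\varepsilon,\rho),K^n\},\qquad J_m(\varepsilon,\rho)\le\min\{\mathsf{Pack}_{>\varepsilon}(\mathcal P_m),\mathsf{Pack}_{>\rho}(\mathcal M_m)\}.$$

*Proof.* Witnesses of distinct targets have disjoint footprints. Conversely, a readout can assign distinct targets to any family of at most $K^n$ disjoint footprints. The inequality is the separation argument behind (1): two footprints meet if their prompts are within $\varepsilon$ or their states are within $\rho$. □

Upper bounds on $J_m$ thus hold for every readout and continuation length. Lower bounds show what the best readout achieves once $K^n$ is large enough.

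### 4.2 The exact order at a fixed prompt length

The prompt term in (1) has order $\varepsilon^{-dm}$. The correct exponent is the dimension that survives the cut.

**Theorem 4.2 (Fixed-length joint law).** *Fix $m$, and suppose the encoder is tame jointly in its weights and prompt. Let $r_m=\dim\mathcal M_m\le\min\{dm,d_M\}$. There is a constant $C_m$, independent of the weights, such that*

$$J_m(\varepsilon,0)\le C_m\,\varepsilon^{-r_m}.\tag{2}$$

*If $E_m$ is also locally Lipschitz, there are $c,C>0$, depending on $E_m$ and $P$, such that*

$$c\,\omega^{-r_m}\le J_m(\varepsilon,\rho)\le C\,\omega^{-r_m}.\tag{3}$$

Whenever $0<r_m<dm$, the packing terms of (1) therefore overestimate the capacity by an unbounded factor. At $\rho=0$ that factor has order $\varepsilon^{-(dm-r_m)}$.

Appendix A gives the proof. It replaces the encoder by a map that has the same fibers, a Jacobian bounded below, and an image of bounded volume. In these new coordinates, images of prompt balls cannot be thin.

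### 4.3 A ceiling independent of prompt length and state precision

In general $C_m$ must grow exponentially with $m$ (Section 6.2). For a broad class of recurrences, all dependence on $m$ can be removed.

Let $M_t=F(M_{t-1},x_t)$. Write $\Phi_\ell(M,w)$ for the state reached from $M$ after reading the $\ell$ tokens of $w$, so that $E_m=\Phi_m(M_0,\cdot)$. We assume:

- **(A) Analyticity.** The map $F:\mathbb R^{d_M}\times\mathbb R^d\to\mathbb R^{d_M}$ is real analytic.
- **(S) Stability.** A compact convex semialgebraic set $\mathcal D\ni M_0$ satisfies $F(\mathcal D\times P)\subseteq\mathcal D$. For some norm on states, the operator norm of $\partial_MF$ is at most $\gamma<1$ on $\mathcal D\times P$.
- **(R) Rest.** Some token $x_*\in P$ satisfies $F(M_0,x_*)=M_0$.

Let $r=\max_mr_m\le d_M$. If $r=0$, every encoder is constant and $J_m=1$, so assume $r\ge1$. Let $\operatorname{ord}_\ell(M,w)$ be the least order of vanishing at $w$ among the $r\times r$ minors of $\partial_w\Phi_\ell(M,\cdot)$. It is infinite if no such minor is a nonzero function. Set

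$$s=\min_{\ell\ge1}\ \sup_{(M,w)\in\mathcal D\times P^\ell}\operatorname{ord}_\ell(M,w).\tag{4}$$

**Theorem 4.3 (Length-independent joint bound).** *Under (A), (S), and (R), the number $s$ is finite. There are $c,C>0$ and $m_0$, depending only on the recurrence and its domains, such that*

$$J_m(\varepsilon,\rho)\le C\min\{\varepsilon^{-(r+s)},\ \rho^{-r}\}\qquad\text{for all }m,\tag{5}$$

$$J_m(\varepsilon,\rho)\ge c\min\{\varepsilon^{-r},\ \rho^{-r}\}\qquad\text{for all }m\ge m_0.\tag{6}$$

*Bound (5) also holds for disjoint footprints of prompts of mixed lengths. In particular, for every $n$ and every readout of the state,*

$$\Big|\bigcup_{m\ge1}\mathcal A^{\varepsilon,0}_{m,n}\Big|\le C\,\varepsilon^{-(r+s)}.$$

The proof is in Appendix B. It first places all reachable states in one tame set of dimension $r$. It then shows that perturbing a bounded number of final tokens sweeps out $r$-dimensional volume at least $c\,\varepsilon^{r+s}$ in that set, whatever came before. The update need not be invertible, and the reachable states need not have full dimension.

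The same estimate covers success that is only probable.

**Corollary 4.4 (Random perturbations and sampled decoding).** *Let $\ell$ attain the minimum in (4). There are $C,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$, $0<\eta\le1$, and every randomized Borel readout. Consider prompts made of a fixed admissible prefix of any length, followed by $\ell$ tokens drawn uniformly from an axis-parallel cube of side $\delta$ in $P^\ell$. At most*

$$C\,\eta^{-(s+1)}\delta^{-(r+s)}$$

*targets are generated with probability at least $\eta$ by some such prompt.*

## 5 GATED LINEAR ATTENTION: COMPLETE NETWORKS AND AN EXACT EXPONENT

Anonymous (2027, Appendix D.2) point out two obstacles to applying stability bounds to a whole network. Gates smaller than one may have supremum one, and contraction within each layer does not give contraction of the full update. A compact token set and a weighted norm remove both.

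A *gated cascade* has state $(S_1,\dots,S_L)$, initially zero. On token $z_1=x$ it computes

$$S_i^+=A_i(z_i)S_i+b_i(z_i),\qquad z_{i+1}=o_i(z_i,S_i^+),\qquad i=1,\dots,L.\tag{7}$$

We require $A_i,b_i,o_i$ to be real analytic, with $b_i(0)=0$ and $o_i(0,0)=0$. We also require $\|A_i(z)\|<1$ for each $z$, in the operator norm of a fixed norm on the $i$th state space.

A GLA network (Yang et al., 2024) has this form when its normalizations have a fixed positive regularizer and its additive biases occur only in gates. We adopt these conventions. The operator $A_i$ multiplies each head by a diagonal gate with entries in $(0,1)$, and $b_i$ collects the writes $kv^\top$. The map $o_i$ contains the query readout, output gate, residual connections, and SwiGLU block.

Under the same conventions, (7) covers Gated DeltaNet (Yang et al., 2025). Each short-convolution buffer is a separate stage, whose nilpotent shift contracts in a suitable norm.

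**Theorem 5.1 (Complete-network ceiling).** *If $0\in P$, every gated cascade satisfies (A), (S), and (R), and hence Theorem 4.3. Moreover, each GLA architecture has a finite exponent $\kappa$ such that, for every weight vector $\theta$,*

$$\sup_mJ_m(\varepsilon,0)\le C_\theta\,\varepsilon^{-\kappa}.$$

Applying a fixed map to the state cannot increase $J_m(\varepsilon,0)$. The ceiling therefore also covers the projected channels studied by Anonymous (2027).

For one block the exponent can be computed. Let $P=[-1,1]^d$, and let a token $x=(k,v,g)$ supply its key, value, and gate input in separate coordinates. With $\alpha$ analytic and taking values in $(0,1)^{d_k}$, set

$$S_t=\operatorname{Diag}(\alpha(g_t))S_{t-1}+k_tv_t^\top,\qquad S_0=0\in\mathbb R^{d_k\times d_v}.\tag{8}$$

**Theorem 5.2 (Exact exponent of a GLA block).** *Let $D=d_kd_v$. There are $c,C>0$ and $m_0$ such that, for all $m\ge m_0$,*

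$$c\,\omega^{-D}\le J_m(\varepsilon,\rho)\le C\,\omega^{-D}\big(\log_2(2/\omega)\big)^{D+d_k(D+1)}.$$

To leading order, each entry of the state thus holds $\log_2(1/\omega)$ bits, as determined by the coarser of the two resolutions. Appendix C proves both theorems.

## 6 EXTREMAL EXAMPLES

### 6.1 The ceiling is attained

**Proposition 6.1 (Sharpness).** *For all integers $r,q\ge1$, there is a polynomial recurrence satisfying (A), (S), and (R), with reachable dimension $r$ and $s=r(q-1)$, such that*

$$J_m(\varepsilon,\rho)\ge c\min\{\varepsilon^{-(r+s)},\rho^{-r}\}\qquad\text{whenever }2^{-m}\le\max\{\varepsilon^q,\rho\}.$$

*Proof.* Let $\phi$ be the polynomial with $\phi(0)=0$, $\phi(1)=1$, and $\phi'(x)$ proportional to $x^{q-1}(1-x)^{q-1}$. Take $P=\mathcal D=[0,1]^r$, $M_0=x_*=0$, and $F(M,x)=(M+\phi(x))/2$ coordinatewise.

Each nonzero $r\times r$ minor is a constant times a product of $r$ values of $\phi'$ in distinct variables. Its vanishing order is at most $r(q-1)$, with equality at binary prompts. Hence $r+s=rq$.

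Binary prompts reach every point of the grid $2^{-m}\{0,\dots,2^m-1\}^r$. A perturbation of size $\varepsilon/2$ moves such a state by $O(\varepsilon^q)$. A subgrid with spacing a large enough multiple of $\max\{\varepsilon^q,\rho\}$ therefore has disjoint footprints. □

At $\rho=0$, this memory has exponent $r$ for each fixed $m$ and exponent $rq$ after taking the supremum over $m$. No exponent depending only on the state dimension can replace $r+s$ in (5). The case $q=1$ shows that (6) is attained as well.

### 6.2 Each hypothesis is needed

Each scalar example below satisfies two of the three hypotheses and has $\sup_mJ_m(\varepsilon,0)=\infty$.

**Without analyticity.** In the preceding example with $r=1$, take $\phi$ to be a ReLU or $C^\infty$ ramp, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. At $\varepsilon=1/2$, binary prompts have distinct one-point footprints. Thus $J_m(1/2,0)\ge2^m$.

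**Without stability.** Let $F(M,x)=2M-\pi^{-1}\sin(2\pi M)+x$, with $P=[0,1]$ and $M_0=0$. For $|u|\le1/10$,

$$|2u-\pi^{-1}\sin(2\pi u)|\le\tfrac43\pi^2|u|^3<1/20.$$

By induction, a binary prompt perturbed by at most $1/20$ leaves the state within $1/10$ of the integer with those binary digits. Thus $J_m(1/10,0)\ge2^m$.

**Without rest.** Let $F(M,x)=e^{-x}M$, with $P=[1,2]$, $\mathcal D=[0,1]$, and $M_0=1$. The state determines $\sum_tx_t$, which ranges over $[m,2m]$. A perturbation changes this sum by at most $\varepsilon\sqrt m/2$. Thus $J_m(\varepsilon,0)\ge\sqrt m/(2\varepsilon)$.

## 7 DISCUSSION AND CONCLUSION

**Matching the two resolutions.** For a stable analytic memory started at rest, reaching half of all targets robustly requires $n\log_2K\le(r+s)\log_2(1/\varepsilon)+O(1)$. Longer prompts and more precise states cannot relax this requirement, even together.

**Scope.** The results concern real arithmetic and robust accessibility. We have not evaluated the constants for trained checkpoints, so the bounds do not predict measured exact-recovery frontiers. The lower bounds use the best readout, which need not be the model's own. A convolution bias, as in Mamba (Gu & Dao, 2024), can violate (R). Theorem 4.2 still applies in that case.

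**Future work.** It remains open whether the exponent of a deep GLA network always equals its reachable dimension, as it does for the block (8).

## A PROOF OF THE FIXED-LENGTH JOINT LAW

### A.1 Standard facts and conventions

Sets defined by first-order formulas from tame sets are tame, and tame sets are Borel. A function analytic near a compact semialgebraic set is tame on that set. A *tame family* consists of the fibers of one tame set over its parameters. We use four standard facts.

- **(T1)** A tame set is a finite disjoint union of *cells*, which are connected tame analytic manifolds. The cells can be chosen so that a given tame map is analytic on each. The dimension of the set is the largest cell dimension. Tame maps do not increase dimension, and the image of a cell under a tame $C^1$ map has dimension equal to the maximal rank of the map on that cell.
- **(T2)** The members of a tame family have a bounded number of connected components.
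- **(T3)** One can choose a point in each nonempty member of a tame family as a tame function of the parameters.
- **(T4)** For a tame family of sets of dimension at most $j$ in a fixed ball, there is a $C$ such that each member is covered by $Ct^{-j}$ balls of radius $t$, for all $0<t\le1$. In particular, their Hausdorff measures $\mathcal H^j$ are uniformly bounded.

For (T1)–(T3), see van den Dries & Miller (1994; 1996) and van den Dries (1998). For (T4), see Yomdin & Comte (2004, Chapter 5).

All cubes are closed and axis-parallel, and $\mathbb E_Q$ denotes the average over a cube $Q$. Shrinking a fixed cube in the convex set $P^\ell$ toward a point $w\in P^\ell$ shows that

$$P^\ell\cap\overline B(w,\varepsilon/2)\ \text{ contains a cube of side }c_\ell\,\varepsilon,\tag{9}$$

where $0<c_\ell\le1$ is independent of $w$ and $\varepsilon$.

For a linear map $T$, let $\Delta_j(T)$ be the product of its $j$ largest singular values, with $\Delta_0=1$. This is the operator norm of $\wedge^jT$. It is therefore submultiplicative, and it bounds the absolute value of every $j\times j$ minor.

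### A.2 Change of variables on a cube

**Lemma A.1.** *Let $\pi$ range over a tame family of $C^1$ maps on open subsets of $\mathbb R^N$. There is a constant $C$ with the following property. Let $Q$ be a cube of side $\delta$, let $0\le j\le N$, and let $A\subseteq Q$ be a Borel subset of the domain of $\pi$ on which $\Delta_j(d\pi)\ge\lambda>0$. Then, for every Borel set $Y\supseteq\pi(A)$ and Borel function $h\ge0$,*

$$\delta^{-N}\int_Ah\circ\pi\ \le\ C\lambda^{-1}\delta^{-j}\int_Yh\,d\mathcal H^j.$$

*Proof.* If $j=0$ and $A$ is nonempty, then $\lambda\le1$ and the left side is at most $\sup_Yh$. The claim follows because $\mathcal H^0$ is counting measure.

Let $j\ge1$. By the Cauchy–Binet formula, at each point of $A$ some set $I$ of $j$ input coordinates satisfies $\Delta_j(\partial_I\pi)\ge\lambda':=\binom Nj^{-1/2}\lambda$. Partition $A$ into Borel sets $A_I$ accordingly. Fix the coordinates outside $I$, and let $A'$ be the resulting $j$-dimensional slice of $A_I$. The area formula gives

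$$\lambda'\int_{A'}h\circ\pi\ \le\ \int_Yh(u)\,\#\big(A'\cap\pi^{-1}(u)\big)\,d\mathcal H^j(u).$$

The restriction of $\pi$ to the slicing plane is an immersion at each counted point, so that point is isolated in its fiber within the plane. These fibers form a tame family, and (T2) bounds the count uniformly. Integrating over the other coordinates contributes $\delta^{N-j}$. Summing over $I$ finishes the proof. □

### A.3 Replacing the encoder by a map with large Jacobian

**Lemma A.2.** *Let $f$ range over a tame family of maps on a fixed bounded tame set $\Omega\subset\mathbb R^N$. There is a constant $C$ such that, for each member $f$ and each $0<\delta\le1$, any collection of cubes of side $\delta$ in $\Omega$ with pairwise disjoint images has at most $C\delta^{-\dim f(\Omega)}$ elements.*

*Proof.* Let $U_j$ be the set of interior points of $\Omega$ near which $f$ is $C^1$ of constant rank $j$. These sets are open, disjoint, and tame. By (T1) they cover $\Omega$ up to a null set, $\dim f(U_j)\le j$, and $U_j$ is empty for $j>\dim f(\Omega)$.

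Fix $j$, and put $g=\Delta_j(df)$, which is positive on $U_j$. For $t>0$, let $U=\{z\in U_j:g(z)>t\}$. By (T3), for each $M\in f(U)$ we can choose $\sigma(M)\in U\cap f^{-1}(M)$ with

$$g(\sigma(M))\le2\inf\{g(z):z\in U,\ f(z)=M\}.$$

Such points exist because the infimum is at least $t$. The choice is tame jointly in $M$, $t$, and the parameters of $f$. The set $\Sigma=\sigma(f(U))\subseteq\Omega$ has dimension at most $j$. Hence (T4) gives $\mathcal H^j(\Sigma)\le C$, uniformly in $f$ and $t$.

The map $\pi=\sigma\circ f$ is $C^1$ on an open tame subset of $U$ of full measure, and $f\circ\pi=f$. On that subset the chain rule gives

$$g(z)\le g(\pi(z))\,\Delta_j(d\pi(z))\le2g(z)\,\Delta_j(d\pi(z)).$$

Thus $\Delta_j(d\pi)\ge1/2$.

Let $Q_1,\dots,Q_J$ be cubes with disjoint images under $f$. Since $\sigma$ is injective, the sets $\pi(Q_i\cap U)\subseteq\Sigma$ are disjoint. Lemma A.1 with $h=1$ yields

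$$\sum_{i=1}^J\delta^{-N}\operatorname{vol}(Q_i\cap U)\le C\delta^{-j}\sum_{i=1}^J\mathcal H^j\big(\pi(Q_i\cap U)\big)\le C'\delta^{-j}.$$

Let $t\downarrow0$ and sum over $j\le\dim f(\Omega)$. The left side becomes $J$. □

### A.4 Proof of Theorem 4.2

By (9), disjoint footprints give cubes of side $c_m\varepsilon$ in $P^m$ with disjoint images. Lemma A.2 proves (2).

Now suppose $E_m$ is locally Lipschitz. Then $\mathcal M_m$ is bounded, and (T4) gives $\mathsf{Pack}_{>\rho}(\mathcal M_m)\le C\rho^{-r_m}$ for $\rho>0$. Together with Proposition 4.1 and $J_m(\varepsilon,\rho)\le J_m(\varepsilon,0)$, this proves the upper bound in (3).

For the lower bound, each footprint $W(p)$ lies within distance $C\omega$ of $E_m(p)$. The set $\mathcal M_m$ contains a manifold of dimension $r_m$, so it contains at least $c\,\omega^{-r_m}$ points at pairwise distances greater than $2C\omega$. Prompts reaching these points have disjoint footprints. □

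## B PROOF OF THE LENGTH-INDEPENDENT BOUND

By analyticity and (T1), $r_m$ is the maximal rank of $dE_m$ on $\mathbb R^{dm}$, and this rank is attained on a dense open set. In particular, every $dE_m$ has rank at most $r$ everywhere.

By (S) and convexity, $\Phi_\ell(\cdot,w)$ contracts $\mathcal D$ by the factor $\gamma^\ell$ in the chosen norm, for every $w\in P^\ell$. Since $\partial_xF$ is bounded on $\mathcal D\times P$, we also have

$$\|E_m(p)-E_m(p')\|_2\le C\sum_{t=1}^m\gamma^{m-t}\|p_t-p'_t\|_2\le\Lambda\|p-p'\|_2\qquad(p,p'\in P^m),\tag{10}$$

with $\Lambda$ independent of $m$.

### B.1 A suffix that is regular from every state

Choose a length $\ell_1$ and an interior point of $P^{\ell_1}$ at which $dE_{\ell_1}$ has rank $r$. Split the input coordinates as $(a,b)$ with $a\in\mathbb R^r$, and choose a projection $\Pi$ onto $r$ state coordinates, so that $\partial_a\Pi E_{\ell_1}$ is invertible at this point $(a_0,b_0)$.

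The implicit function theorem gives convex open neighborhoods $O\ni M_0$, $A\ni a_0$, $B\ni b_0$, and $T\ni\Pi E_{\ell_1}(a_0,b_0)$ with three properties:

1. The closure of $A\times B$ lies in the interior of $P^{\ell_1}$.
2. The matrix $\partial_a\Pi\Phi_{\ell_1}$ is invertible on $O\times A\times B$.
3. For $(M,b,\tau)\in O\times B\times T$, exactly one $a=a(M,b,\tau)\in A$ solves $\Pi\Phi_{\ell_1}(M,a,b)=\tau$, and this solution is analytic.

Define

$$\Psi(M,b,\tau)=\Phi_{\ell_1}\big(M,a(M,b,\tau),b\big),\qquad\psi(\tau)=\Psi(M_0,b_0,\tau).$$

Choose open neighborhoods $O'\subseteq O$ of $M_0$ and $B'\subseteq A\times B$ of $(a_0,b_0)$ with $\Pi\Phi_{\ell_1}(O'\times B')\subseteq T$.

By (S) and (R), some number $\ell_2$ of copies of $x_*$ sends all of $\mathcal D$ into $O'$. Let $V$ be the intersection of $P^{\ell_2}$ with a small open ball around $(x_*,\dots,x_*)$. Then $V$ is convex with nonempty interior, and compactness of $\mathcal D$ lets us arrange that $\Phi_{\ell_2}(\mathcal D\times V)\subseteq O'$. With $\ell_0=\ell_2+\ell_1$, property 2 gives

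$$\operatorname{rank}\partial_w\Phi_{\ell_0}(M,w)\ge r\qquad\text{for all }M\in\mathcal D,\ w\in V\times B'.\tag{11}$$

### B.2 One tame set contains all reachable states

**Lemma B.1.** *There is a tame set $Y\subseteq\mathcal D$ of dimension at most $r$ that contains every $\mathcal M_m$.*

*Proof.* We first show that the suffixes above send all reachable states into the single manifold $\psi(T)$. Fix $m\ge0$. On the convex set $P^m\times V\times B\times T$, consider

$$\Theta(p,v,b,\tau)=\Psi\big(E_{m+\ell_2}(p,v),b,\tau\big).$$

This map factors smoothly through $E_{m+\ell_0}$, so its rank is at most $r$. It also satisfies $\Pi\Theta=\tau$. The $r$ derivatives in $\tau$ therefore span the image of $d\Theta$, and $\Pi$ is injective on that image.

Every derivative in $(p,v,b)$ is annihilated by $\Pi$, and so it vanishes. Hence $\Theta$ depends only on $\tau$. Setting $b=b_0$ and every token of $(p,v)$ to $x_*$ gives $\Theta=\psi(\tau)$, by (R). The uniqueness in property 3 now shows that

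$$\Phi_{\ell_0}(M,w)=\psi\big(\Pi\Phi_{\ell_0}(M,w)\big)\tag{12}$$

for every reachable $M$, including $M_0$, and every $w\in V\times B'$.

We next pass to arbitrary suffixes. Fix a closed cube $Q_0\subseteq V\times B'$ of positive side. Let $Z$ be the set of all $M\in\mathcal D$ for which (12) holds for every $w\in Q_0$. Both sides of (12) are analytic near the compact set $\mathcal D\times Q_0$, so $Z$ is tame. It contains every reachable state.

Let $X$ be a cell of $Z$, and fix $M\in X$. Consider the linear map

$$(\xi,\zeta)\longmapsto\partial_M\Phi_{\ell_0}(M,w)\,\xi+\partial_w\Phi_{\ell_0}(M,w)\,\zeta,\qquad \xi\in T_MX,\quad\zeta\in\mathbb R^{d\ell_0}.$$

By (12), its rank is at most $r$ when $w$ is interior to $Q_0$. Its minors of size $r+1$ are analytic in $w$ on all of $\mathbb R^{d\ell_0}$, so they vanish identically. Thus $\Phi_{\ell_0}$ has rank at most $r$ on $X\times\mathbb R^{d\ell_0}$.

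By (T1), the tame set $Y=\Phi_{\ell_0}(Z\times P^{\ell_0})$ has dimension at most $r$. It contains $\mathcal M_m$ for $m\ge\ell_0$. Shorter prompts can be padded on the left with $x_*$. □

In particular, (T4) gives

$$\mathcal H^r(Y)<\infty,\qquad\mathsf{Pack}_{>\rho}(Y)\le C\rho^{-r}.\tag{13}$$

### B.3 The final tokens spread the state

For each $M\in\mathcal D$, (11) provides an $r\times r$ minor that is not identically zero in $w$. By analyticity, $\operatorname{ord}_{\ell_0}$ is finite at every point of $\mathcal D\times P^{\ell_0}$. It is upper semicontinuous, because a nonzero derivative stays nonzero nearby. Compactness gives $s<\infty$.

Fix a length $\ell$ attaining the minimum in (4).

**Lemma B.2.** *There are $C>0$ and $0<\delta_0\le1$ with the following property. For every reachable $M$, every cube $Q\subseteq P^\ell$ of side $\delta\le\delta_0$, every Borel function $h$ with values in $[0,1]$, and every $0<\eta\le1$,*

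$$\mathbb E_Q\,h(\Phi_\ell(M,\cdot))\le\frac\eta2+C\eta^{-s}\delta^{-(r+s)}\int_Yh\,d\mathcal H^r.$$

*Proof.* At each point of $\mathcal D\times P^\ell$, some $r\times r$ minor $\mu$ has a nonzero homogeneous Taylor term in $w$ of degree $i\le s$. Hence $\partial_e^i\mu\ne0$ there, for some unit direction $e$ in $w$. A finite cover and its Lebesgue number give $c_0,\delta_0>0$ such that, for every $M$ and $Q$ as in the statement, one triple $(\mu,e,i)$ satisfies

$$|\partial_e^i\mu(M,\cdot)|\ge c_0\quad\text{throughout }Q.$$

Set $\lambda=c_0(c_1\eta\delta)^s$, with $0<c_1\le1$ to be chosen. If $i=0$, then $|\mu|\ge\lambda$ on all of $Q$.

If $i\ge1$, we use the one-dimensional sublevel estimate (Carbery et al., 1999): when $|\varphi^{(i)}|\ge c_0$ on an interval, the set where $|\varphi|\le\lambda$ has length at most $C_i(\lambda/c_0)^{1/i}$. Apply it on the lines parallel to $e$. The projection of $Q$ along $e$ has volume at most $C\delta^{d\ell-1}$. The fraction of $Q$ on which $|\mu|<\lambda$ is therefore at most

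$$C\delta^{-1}(c_1\eta\delta)^{s/i}\le Cc_1\eta.$$

Choose $c_1$ so that this is at most $\eta/2$.

On the rest of $Q$ we have $\Delta_r(\partial_w\Phi_\ell)\ge\lambda$. The maps $\Phi_\ell(M,\cdot)$, for $M\in\mathcal D$, form a tame family on a bounded open box containing $P^\ell$. Moreover, $\Phi_\ell(M,Q)\subseteq Y$ by Lemma B.1. Lemma A.1 with $j=r$ gives the second term. □

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

**Upper bound.** Take a finite family of disjoint footprints, of prompts of any lengths. Their central states lie in $Y$ and are more than $\rho$ apart. So (13) gives the term $C\rho^{-r}$.

Theorem 4.2 shows that the prompts of length less than $\ell$ number at most $C\varepsilon^{-r}$. It applies because its proof uses tameness only on $P^m$.

For each longer prompt, let $M$ be its state before the last $\ell$ tokens. By (9), there is a cube $Q\subseteq P^\ell$ of side $\delta=\min\{c_\ell,\delta_0\}\,\varepsilon$ such that $\Phi_\ell(M,Q)$ lies in the footprint. Apply Lemma B.2 with $\eta=1$ and $h$ the indicator of this compact image. We obtain

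$$\mathcal H^r\big(\Phi_\ell(M,Q)\big)\ge c\,\varepsilon^{r+s}.$$

These images are disjoint subsets of $Y$, so by (13) there are at most $C\varepsilon^{-(r+s)}$ of them. This proves (5) and its mixed-length form.

**Lower bound.** Let $m\ge m_0:=\ell_0$. Begin the prompt with $m-\ell_0$ copies of a fixed interior token of $P$, followed by a fixed interior point of $V$. The resulting state $M$ lies in $O'$. For each $\tau\in T$, append the suffix $(a(M,b_0,\tau),b_0)$ to obtain a prompt $p_\tau$ with $\Pi E_m(p_\tau)=\tau$.

All tokens of these prompts are at distance at least some $\varepsilon_0>0$ from the boundary of $P$, uniformly in $m$ and $\tau$. For $\varepsilon\le\varepsilon_0$, (10) therefore places $\Pi W(p_\tau)$ within $C\omega$ of $\tau$. A grid in $T$ gives $c\,\omega^{-r}$ disjoint footprints. For $\varepsilon>\varepsilon_0$, use $J_m\ge1$ and decrease $c$. This proves (6). □

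**Random perturbations.** Let $h_y(M)$ be the probability that the readout outputs $y$ from state $M$. If one of the prompts in Corollary 4.4 generates $y$ with probability at least $\eta$, Lemma B.2 gives

$$\int_Yh_y\,d\mathcal H^r\ge c\,\eta^{s+1}\delta^{r+s}.$$

Sum over these targets, and use $\sum_yh_y\le1$ together with (13). □

## C PROOFS FOR GATED LINEAR ATTENTION

### C.1 Gated cascades satisfy the hypotheses

Condition (A) holds by composition. At zero state and zero token, induction on $i$ gives $z_i=0$ and $S_i^+=0$. Thus (R) holds with $x_*=0$.

We construct $\mathcal D$ one stage at a time. Suppose $z_i$ ranges over a compact set $Z_i$, starting with $Z_1=P$. Then $\gamma_i=\max_{Z_i}\|A_i\|<1$. The closed ball $\mathcal D_i$ centered at zero with radius $(1+\max_{Z_i}\|b_i\|)/(1-\gamma_i)$ is invariant, and $Z_{i+1}=o_i(Z_i\times\mathcal D_i)$ is compact. We can make $\mathcal D_i$ semialgebraic by first replacing the norm with a polyhedral norm close enough to keep $\gamma_i<1$. Put $\mathcal D=\prod_i\mathcal D_i$ and $\bar\gamma=\max_i\gamma_i$.

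The input $z_i$ depends only on $x,S_1,\dots,S_{i-1}$. Hence $\partial_MF$ is block lower triangular, with diagonal blocks $A_i(z_i)$. Its other blocks have norm at most some $B$ on $\mathcal D\times P$. For $0<u<1$, define $\|\xi\|_u=\sum_iu^i\|\xi_i\|$. Then

$$\|\partial_MF\,\xi\|_u\le\sum_iu^i\Big(\bar\gamma\|\xi_i\|+B\sum_{j<i}\|\xi_j\|\Big)\le\Big(\bar\gamma+\frac{Bu}{1-u}\Big)\|\xi\|_u.$$

A small enough $u$ gives (S).

### C.2 An exponent independent of the weights

We use a known finiteness principle (see van den Dries & Miller, 1996): *any collection of tame analytic functions on $\mathbb R^N$ has a finite subcollection with the same common zeros.* To see this, prove the statement for zeros within an arbitrary tame set, by induction on its dimension. On each cell, either every function vanishes identically, or one function has a zero set of smaller dimension, to which the induction hypothesis applies.

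For a fixed GLA architecture, the update is tame and analytic jointly in $(\theta,M,x)$ on the whole space. Its derivative $\partial_MF$ is always invertible, since the diagonal blocks are diagonal matrices with positive entries. Appending a token therefore cannot lower the rank of $\partial_w\Phi_\ell$.

Fix $1\le r\le d_M$. Regard the $r\times r$ minors of $\partial_w\Phi_\ell(M,w)$ as functions of $(\theta,M)$, indexed by $\ell$, $w$, and the choice of minor. The finiteness principle gives a length $\ell_*$ with this property: if some minor is nonzero at $(\theta,M)$, then so is one with $\ell\le\ell_*$. By appending tokens, we may take $\ell=\ell_*$.

Apply the principle again, now to all $w$-derivatives of the minors at length $\ell_*$, as functions of $(\theta,M,w)$. It gives an integer $s_*$ such that $\operatorname{ord}_{\ell_*}$ is everywhere either infinite or at most $s_*$.

Let $\theta$ have reachable dimension $r$, and let $M$ lie in its domain $\mathcal D$. By (11) and the choice of $\ell_*$, some minor at length $\ell_*$ is not identically zero in $w$. So $\operatorname{ord}_{\ell_*}(M,w)$ is finite for every $w$, and hence at most $s_*$. This shows $s\le s_*$. Taking $\kappa$ to be the largest value of $r+s_*$ over $1\le r\le d_M$ completes the proof of Theorem 5.1. □

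### C.3 Proof of Theorem 5.2

On $P$, the gate entries lie in an interval $[\gamma_0,\gamma]\subset(0,1)$. Products and quotients of vectors below are entrywise. Unrolling (8) gives

$$E_m(p)=\sum_{t=1}^m(a_t\odot k_t)v_t^\top,\qquad a_t=\prod_{u=t+1}^m\alpha(g_u)\in[\gamma_0^{m-t},\gamma^{m-t}]^{d_k}.$$

We perturb only keys and values, so the vectors $a_t$ stay fixed. Assume $m\ge D+1$. We will show that every footprint contains the image of a cube under one of a small number of quadratic maps, each in a fixed number of variables.

**Step 1: errors of order $\varepsilon^2$ can be absorbed.** Let $\Gamma(p)$ be the square matrix whose columns are $a_t\odot k_t$ for the last $d_k$ positions. Write its singular value decomposition as $U\Sigma V^\top$, and put $c_1=\gamma_0^{d_k}/(4\sqrt{d_k})$. Change these keys so as to add $c_1\varepsilon UV^\top$ to $\Gamma(p)$. The resulting prompt $p'$ satisfies

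$$\|p'-p\|_2\le\varepsilon/4,\qquad\sigma_{\min}(\Gamma(p'))\ge c_1\varepsilon.$$

Suppose $p''$ differs from $p'$ only in keys and values, with $\|p''-p'\|_2\le c_1\varepsilon/2\le\varepsilon/8$. Then $\sigma_{\min}(\Gamma(p''))\ge c_1\varepsilon/2$. Adding the rows of a matrix $R$ to the last $d_k$ values adds $\Gamma(p'')R$ to the state. If $\|R\|_F\le\varepsilon/8$, the resulting prompt is within $\varepsilon/2$ of $p$. With $c_2=c_1/32$, it follows that

$$\overline B\big(E_m(p''),\,2c_2\varepsilon^2\big)\subseteq W(p).\tag{14}$$

**Step 2: reduction to $D+1$ writes.** From now on, $k_t$ and $v_t$ denote the keys and values of $p'$. Their entries have absolute value at most $2$. Put $X_t=(a_t\odot k_t)v_t^\top$, so that $\|X_t\|_F\le4\sqrt D\,\gamma^{m-t}$.

Choose an integer $H$, independent of $p$ and $m$, with $D+1\le H\le C\log_2(2/\varepsilon)$, such that the writes with $m-t\ge H$ have total norm at most $c_2\varepsilon^2$. Apply Carathéodory's theorem to the average of the remaining writes. It gives a set $I$ of $D+1$ of their positions and weights $0\le\beta_t\le H$ with

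$$\Big\|E_m(p')-\sum_{t\in I}\beta_tX_t\Big\|_F\le c_2\varepsilon^2.\tag{15}$$

For $t\in I$, round each entry of $a_t$ up to a power of two, and call the result $\hat a_t$. These entries lie in $[\gamma_0^H,1]$. The ordered list $\hat a=(\hat a_t)_{t\in I}$ therefore has at most $(CH)^{d_k(D+1)}$ possible values. It determines a quadratic map in $N=(D+1)(d_k+d_v)$ variables,

$$f_{\hat a}(y,z)=H\sum_{t\in I}(\hat a_t\odot y_t)z_t^\top.$$

At the point $y_t=(\beta_t/H)(a_t/\hat a_t)\odot k_t$, $z_t=v_t$, which lies in $[-2,2]^N$, its value is $\sum_{t\in I}\beta_tX_t$.

**Step 3: a cube around this point maps into the footprint.** Let $\xi_t,\zeta_t$ be increments whose entries have absolute value at most $\delta$. Form $p''$ from $p'$ by adding $H(\hat a_t/a_t)\odot\xi_t$ to $k_t$ and $\beta_t\zeta_t$ to $v_t$, for each $t\in I$. Then $\|p''-p'\|_2\le CH\delta$. The linear terms in the following two increments agree, which leaves

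$$\big[E_m(p'')-E_m(p')\big]-\big[f_{\hat a}(y+\xi,z+\zeta)-f_{\hat a}(y,z)\big]=H\sum_{t\in I}(\beta_t-1)(\hat a_t\odot\xi_t)\zeta_t^\top.$$

The right side has norm at most $CH^2\delta^2$. Take $\delta=c_3\varepsilon/H$, where $c_3\le1/2$ is small enough that this norm is at most $c_2\varepsilon^2$ and that $\|p''-p'\|_2\le c_1\varepsilon/2$. By (15), the point $f_{\hat a}(y+\xi,z+\zeta)$ is within $2c_2\varepsilon^2$ of $E_m(p'')$. By (14), it belongs to $W(p)$.

**Step 4: counting.** The maps $f_{\hat a}$ on $[-3,3]^N$ belong to one semialgebraic family with real parameters $(H,\hat a)$, and their images have dimension at most $D$. By Lemma A.2, at most $C(H/\varepsilon)^D$ disjoint footprints share a value of $\hat a$. Hence

$$J_m(\varepsilon,\rho)\le C\,\varepsilon^{-D}H^{D+d_k(D+1)}.$$

This is the required upper bound when $\varepsilon\ge\rho$.

The block is a gated cascade, so Theorem 4.3 applies to it. Step 1 shows that the image of $E_m$ contains a ball, and thus $r=D$. Equation (5) gives the upper bound when $\rho>\varepsilon$, and (6) gives the lower bound. □
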